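# The Price of Gaussian Diffusion: A Two-Thirds Law, Tight up to Logarithms, for Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Private federated learning (FL) usually protects a node by adding Gaussian noise to low-sensitivity quantities and then post-processing the results. We determine, up to logarithmic factors, how much this design can lose against arbitrary mechanisms with zero-concentrated differential privacy (zCDP), when each noise addition is charged for its worst-case sensitivity. For ρ ≤ 1, every ρ-zCDP mechanism on n records is reproduced, to any fixed total variation error, by O(log n) adaptive Gaussian releases of total budget O((ρ log n)^{2/3} + ρ log n). The record and output spaces are finite, but their sizes do not enter the bound. Conversely, for all sufficiently small ρ and n ≥ Cρ^{-1/2}, some mechanism requires budget Ω(ρ^{2/3}/log(1/ρ)), even if pure-DP steps are also allowed. If the privacy level must stay the same, Õ(n^{4/3}) i.i.d. records always replace n records, and the exponent 4/3 is necessary when ρ is of order n^{-2}. The results are information-theoretic, and we do not claim that the algorithms are computationally efficient.**

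***Index Terms*— Federated learning, differential privacy, Gaussian mechanism, adaptive composition, lower bounds.**

## I. Introduction

Federated learning (FL) lets several institutions train a model while each keeps its own records. The exchanged updates can still expose those records [2], so they are commonly protected by differential privacy (DP). In DP-SGD [3], DP-ADMM [4] and DP-Norm [1], a node computes a quantity of bounded sensitivity and releases it with Gaussian noise. Following Fukami et al. [1], we call this operation *diffusion*.

DP-Norm tries to reduce the harm done by diffusion. It changes the variable that is released, adds noise once per round, introduces a denoising term, and derives a noise level that suffices for the resulting algorithm. This suggests a question about the whole design. Suppose that a node may diffuse *any* low-sensitivity function of its data, adaptively and as often as it likes, and may denoise in *any* way. Can it then do everything that a private node can do? If not, how much is lost?

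We measure privacy by zero-concentrated DP (zCDP) [5], [6], under which the costs of Gaussian releases simply add. This notion was modeled on Gaussian noise, so one might expect a diffusion budget of about ρ to reproduce any ρ-zCDP mechanism. We show that the worst-case budget is instead ρ^{2/3}, up to logarithms of the number of records.

The paper makes three contributions.

### A. (C1) A Universal Simulator (Secs. IV-A and V-B)

Let ρ ≤ 1. We simulate any ρ-zCDP mechanism with finite record and output spaces, to any fixed total variation error, using Gaussian releases of total budget $O((\rho\log n)^{2/3}+\rho\log n)$. No assumption is made on the loss function or the model dimension.

### B. (C2) A Matching Lower Bound (Secs. IV-B and V-C)

For every sufficiently small ρ, we give a feature selection task that a ρ-zCDP learner solves from $n=\Theta(\rho^{-1/2})$ i.i.d. records. With the same data, any adaptive composition of Gaussian and pure-DP steps needs budget $\Omega(\rho^{2/3}/\log(1/\rho))$. The task has exponentially many features in $\rho^{-1/3}$.

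### C. (C3) The Price in Records and in Nodes (Sec. V-D)

At an unchanged level ρ ≤ 1 and a fixed error, diffusion matches any such $n$-record learner using $\widetilde O(n^{4/3})$ i.i.d. records. The task in (C2) shows that this exponent is optimal. On that task, a network of diffusing nodes, each with $n$ records and budget ρ, needs $\widetilde\Omega(\rho^{-1/3})$ nodes to do what one ρ-zCDP node does alone.

## II. Preliminary

### A. Problem Settings

Table I lists the main symbols. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $c,C$ denote positive absolute constants. A subscript γ allows dependence on γ, and a tilde hides powers of $\log n$.

**TABLE I. Main Symbols**

| Symbol | Meaning |
|---|---|
| $\mathcal X,\ \mathcal Y$ | Record space and output space |
| $d(x,x')$ | Hamming distance; $x,x'$ are adjacent if it equals 1 |
| $P_x$ | Output law of a mechanism $M$ on $x\in\mathcal X^n$ |
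| $\rho$ | zCDP parameter of $M$ |
| $B$ | Budget of a protocol at each node |
| $N$ | Number of nodes |
| $\gamma$ | Allowed total variation (TV) error |

A *protocol* draws a data-independent random seed and takes a bounded number of steps. Each step is chosen measurably from the seed and the earlier answers. There are two kinds of step.

- **(G)** Choose a vector-valued $q$ with $\|q(x)-q(x')\|_2\le1$ for all adjacent $x,x'$, and receive $q(x)+\mathrm{Norm}(0,\sigma^2I)$. We put $\varepsilon=1/\sigma$.
- **(P)** Choose a finite-range mechanism whose output probabilities change by a factor of at most $e^\varepsilon$ between adjacent datasets, and receive its output.

Either step costs $\varepsilon^2/2$. The protocol has *budget* $B$ if the costs sum to at most $B$ on every run. Its output is an arbitrary function of the seed and the answers, which covers every form of denoising. A *diffusion protocol* uses only (G). A *mixed protocol* uses both kinds.

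On a network of $N$ nodes, each step acts on the data of one node, and each node has budget $B$. Every answer is visible to all nodes, so a lower bound in this model holds on every communication graph.

### B. ρ-Zero-Concentrated Differential Privacy [5]

Let $D_\alpha(P\|P')=\frac1{\alpha-1}\log\sum_yP(y)^\alpha P'(y)^{1-\alpha}$. A mechanism is ρ-zCDP if

$$D_\alpha(P_x\|P_{x'})\le\alpha\rho\qquad\text{for all }\alpha>1\text{ and all adjacent }x,x'. \tag{1}$$

A protocol of budget $B$ is $B$-zCDP [5], [9]. We use three facts from [5].

- **(F1)** Condition (1) implies $D_\alpha(P_x\|P_{x'})\le\alpha\rho\,d(x,x')^2$ for all $x,x'$.
- **(F2)** If $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$, then $P\big(\log(P/P')>\rho+2\sqrt{\rho w}\big)\le e^{-w}$ for all $w>0$.
- **(F3)** If $|\log(P/P')|\le\varepsilon$, then $D_\alpha(P\|P')\le\alpha\varepsilon^2/2$ for all $\alpha>1$.

## III. Prior Works

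### A. Gaussian Noise for Particular Tasks

The synchronous analysis of DP-Norm [1] conditions on the mini-batches, bounds the sensitivity of each round, and composes the resulting Gaussian releases. It therefore treats the algorithm as a diffusion protocol.

Gaussian noise is known to be essentially optimal for several specific problems. Examples are convex Lipschitz FL without a trusted server [10] and unbiased mean estimation [11]. Asi et al. [12] study selection through federated interfaces that add noise to aggregates of user messages. Our queries need not be aggregates.

### B. Noise Addition as a General Primitive

Steinke [7] asked whether Gaussian answers to low-sensitivity queries can replace the exponential mechanism. His binary search selects among $k$ candidates with error $O(\log^{3/2}k/\sqrt\rho)$. Leeman and Manurangsi [8] improved this to $O(\log k\,(\log\log k)^{11}/\sqrt\rho)$.

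Our model is theirs with vector-valued queries. We ask the question for all zCDP mechanisms at once. To our knowledge, the optimal exponents for this problem have not been determined before.

### C. Techniques That We Borrow

Our simulator compares minima over groups of candidates, as in [7], and thins the candidates at random to create a gap, as in [8]. Correlated sampling of private algorithms is used in [14]. The union bound over deleted subsets follows Ghazi et al. [13]. Envelopes of output densities appear in [19]. We also recall Rényi-moment bounds for likelihood maxima over Hamming balls from 2026 work on pure-DP query release, although we cannot give a precise reference.

Our learner uses the distance to an unstable dataset [15], [16]. The Fisher information estimate in our lower bound is a form of the fingerprinting or score argument [17], [18].

## IV. Proposed Algorithms

### A. Simulation of a zCDP Mechanism by Diffusion

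Let $M$ be ρ-zCDP on $\mathcal X^n$. All laws $P_x$ have the same support, which we take to be $\mathcal Y$.

We allow the simulator $K\ge1$ times as much data, arranged as $X\in\mathcal X^{n\times K}$. For $\pi$ uniform on $[K]^n$, put $X_\pi=(X_{j,\pi_j})_{j\le n}$. The target law is

$$\bar P_X=\mathbb E_\pi P_{X_\pi}.$$

For $K=1$ this is the law of $M(X)$. For i.i.d. data, $X_\pi$ is an i.i.d. sample of size $n$.

Set

$$\tau=\lceil12/\gamma\rceil,\qquad \beta=\tau^{-2},\qquad L=\log(2Kn/\beta),\qquad \kappa=\min\{K,e^{2\sqrt{\rho L}}\},$$

$$\Lambda(t)=\rho t^2+4\sqrt{\rho Lt^3}. \tag{2}$$

We first discard outputs that depend too strongly on some group of records. Fix any $\bot\in\mathcal X$, and let $x^E$ be $x$ with the records in $E\subseteq[n]$ replaced by $\bot$. Define $Q_x(y)=P_x(y)$ if

$$P_x(y)\le\exp\Big(\rho|E|^2+2\sqrt{\rho L|E|^3}\Big)P_{x^E}(y)\qquad\text{for every }E\subseteq[n], \tag{3}$$

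and $Q_x(y)=0$ otherwise.

Next, call $y$ *spread* for $X$ if $\Pr[\pi_j=a\mid M(X_\pi)=y]\le\kappa/K$ for all $j$ and $a$. Define

$$\tilde Q_X(y)=\big(\mathbb E_\pi Q_{X_\pi}(y)-\beta\bar P_X(y)\big)_+\,\mathbf 1[y\text{ is spread for }X]. \tag{4}$$

Alg. 1 performs rejection sampling from $\tilde Q_X$ with public proposals. It identifies the first accepted proposal by learning longer and longer hashes of its index. Its parameters are

$$t_0=\min\Big\{\Big(\frac{\beta}{8\rho}\Big)^{1/2},\Big(\frac{\beta^2}{512\rho L}\Big)^{1/3}\Big\},\qquad u=\frac{\beta Kt_0}{\kappa},\qquad g_j=2^{j-1}\beta u,$$

$$H_j=\big\lceil2^j\tau\beta^{-1}e^{\Lambda(2^{j+1}t_0)}\big\rceil,\qquad \sigma_j^2=\frac{g_j^2}{16\log(2^jH_j/\beta)}.$$

The choice of $t_0$ gives $\Lambda(2t_0)\le\beta$. Let $J$ be the least positive integer with $g_{J+1}\ge Kn+u$.

**Algorithm 1: Simulation by diffusion**

1. Draw $T=\tau|\mathcal Y|$ independent uniform pairs $(y_l,v_l)\in\mathcal Y\times(0,1]$.
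2. Put $\mathcal A_l=\{X':v_l\le\tilde Q_{X'}(y_l)\}$ and $\mathcal I=\{l:\mathcal A_l\ne\emptyset\}$. Define the scores $s_l(X)=d(X,\mathcal A_l)+ul/T$.
3. For $j=1,\dots,J$:
   - Draw a uniformly random map $\phi_j:[T]\to[H_j]$. For each bucket $b\in[H_j]$, let $\mu_b(X)=\min\{s_l(X):l\in\mathcal I,\ \phi_j(l)=b\}$, with $\min\emptyset=\infty$.
   - Put $q_b(X)=\frac12\min\{g_j,(\min_{b'\ne b}\mu_{b'}(X)-\mu_b(X))_+\}$ for nonempty buckets, and $q_b=0$ for empty ones.
   - *(Diffusion)* Release $q(X)+\mathrm{Norm}(0,\sigma_j^2I)$.
   - *(Denoising)* Let $\hat b$ index the largest released coordinate. Keep in $\mathcal I$ only the indices $l$ with $\phi_j(l)=\hat b$.
4. Output $y_l$ for the least $l\in\mathcal I$, or a fixed value if $\mathcal I$ is empty.

### B. A Private Learner That Is Expensive to Simulate

In the following task, every record is informative about the magnitude of every feature. Only a few records are informative about the sign of any given feature.

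Let $r$ be a large perfect square, and set

$$m=r^{3/2},\qquad n=20m,\qquad k=\lceil e^{r/10^5}\rceil,\qquad p=r/m=r^{-1/2}.$$

Fix public sets $S_1,\dots,S_k\subset[m]$, each of size $r$, such that

$$\#\{i:|S_i\cap E|>r/50\}\le m\qquad\text{whenever }E\subset[m]\text{ and }|E|\le m/100. \tag{5}$$

Appendix B shows that such sets exist.

For $\theta\in[-\frac12,\frac12]^k$, a record $(a,U,V)\sim\mathcal D_\theta$ has a *type* $a$ that is uniform on $[m]$. Given $a$, the entries of $U,V\in\{\pm1\}^k$ are independent, with

$$\mathbb E[U_i\mid a]=|\theta_i|,\qquad \mathbb E[V_i\mid a]=\theta_i\,\mathbf 1[a\in S_i]. \tag{6}$$

The task is to output an index $Y$ with $\theta_Y>0$. Equivalently, it is to find a vertex of the simplex at which the linear loss $-\langle w,V\rangle$ has negative expectation.

A *table* $z$ consists of $m$ rows $(U_a,V_a)\in\{-1,0,1\}^{2k}$. The distance between two tables is the number of rows in which they differ. With $\mathrm{cl}(w)=\min\{1,\max\{0,w\}\}$, define

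$$A_i(z)=\frac1m\sum_{a\in[m]}U_{ai},\qquad W_i(z)=\frac1r\sum_{a\in S_i}V_{ai},\qquad F_i=\mathrm{cl}(20A_i-7)\,\mathrm{cl}(10W_i).$$

Call $i$ *fragile* at $z$ if $A_i(z)>0.3$ and $|W_i(z)|<0.15$, so that its magnitude looks large but its sign is unclear. Let $\mathcal F$ be the set of tables with more than $m$ fragile indices.

**Algorithm 2: Feature selection with stable signs**

1. Form the table $z$ whose row $a$ is the first record of type $a$, or zero if there is no such record.
2. Compute $\omega(z)=\min\{1,\,200\,d(z,\mathcal F)/m\}$.
3. Output $i\in[k]$ with probability proportional to $\exp(10\,\omega(z)F_i(z))$.

## V. Algorithm Analyses

This section states the results and explains the main ideas. Complete proofs are in the appendices.

### A. Assumptions

**(A1: Finite spaces)** $\mathcal X$ and $\mathcal Y$ are finite, of arbitrary size.

**(A2: Parameter range)** $0<\rho\le1$, $0<\gamma<1$ and $n\ge2$.

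**(A3: Accounting)** Protocols are charged as in Sec. II-A. In particular, they receive no credit for hiding random choices or intermediate answers.

### B. Budget Analysis

The following bound limits how many different outputs can be likely near a given dataset. It involves neither $|\mathcal X|$ nor $|\mathcal Y|$.

*Lemma 1 (Growth of the likelihood envelope):* For every $X$, we have $\tilde Q_X\le\bar P_X$ and $\sum_y\tilde Q_X(y)\ge1-3\beta$. Moreover, for every $t>0$,

$$\sum_y\ \max_{X':\,d(X,X')\le\beta Kt/\kappa}\tilde Q_{X'}(y)\le e^{\Lambda(t)}. \tag{7}$$

*Theorem 1 (Universal simulation):* Assume (A1)–(A3), let $M$ be ρ-zCDP, and let $K\ge1$ be an integer. Alg. 1 is a diffusion protocol with $O_\gamma(L)$ steps and budget

$$B\le C_\gamma\,\frac{\kappa^2}{K^2}\big((\rho L)^{2/3}+\rho L\big). \tag{8}$$

On every $X$, its output law is within TV distance γ of $\bar P_X$. Here $\kappa=1$ if $K=1$, and $\kappa\le e^2$ if $\rho L\le1$.

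*Proof sketch of Theorem 1.* The privacy loss of a fixed group of $t$ records fluctuates on the scale $\sqrt\rho\,t$. Taking the maximum over at most $n^t$ groups gives $\sqrt{\rho t^3\log n}$. The accepted proposal is therefore stable up to distance about $(\rho L)^{-1/3}$. A margin of that size can be read through Gaussian noise at cost $(\rho L)^{2/3}$.

Each hash then doubles the margin. At margin $t$, the next hash costs about $\Lambda(t)/t^2$. These costs decrease geometrically until they reach order ρ.

### C. Lower Bound Analysis

Write $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. The privacy loss of a mixed protocol cannot make large jumps. As a result, its tail is bounded by the *product* of $h^2$ and a Gaussian tail. A general zCDP mechanism need not satisfy such a bound.

*Lemma 2 (Privacy loss without jumps):* Let $P,P'$ be the transcript laws of an adaptive experiment with a bounded number of steps under two hypotheses. Given the past, suppose that step $s$ compares either

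- two Gaussians with identity covariance whose means are at distance at most $\zeta_s$, or
- two finite distributions whose log-ratio is at most $\zeta_s$ in absolute value.

If $\sum_s\zeta_s^2\le\eta\le1/400$ on every run, then

$$P\Big(\log\frac{dP}{dP'}>\frac15\Big)\le3300\,h^2(P,P')\,e^{-1/(400\eta)}. \tag{9}$$

*Theorem 2 (Matching lower bound):* There is an absolute constant $\rho_0>0$ with the following property. For every $0<\rho\le\rho_0$, one can choose $r$ in Sec. IV-B so that $n=\Theta(\rho^{-1/2})$ and both statements below hold. In both, θ is uniform on $[-\frac12,\frac12]^k$ and the records are i.i.d. from $\mathcal D_\theta$.

(i) Alg. 2 is ρ-zCDP on all datasets of $n$ records, and its output satisfies $\Pr[\theta_Y>0.3]\ge0.99$.

(ii) Consider a mixed protocol on $N$ nodes, each with $n'\ge n$ records and budget $B$. If its output satisfies $\Pr[\theta_Y>0]>0.6$, then

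$$B\ge\frac cN\Big(\frac n{n'}\Big)^2\frac{\rho^{2/3}}{\log(1/\rho)}. \tag{10}$$

*Proof sketch of Theorem 2.* In Alg. 2, one record changes almost all log-probabilities by $O(1/m)$. The others change by $O(1/r)$ but have total probability $e^{-\Omega(r)}$. This gives $\rho=O(m^{-2}+r^{-3})=O(r^{-3})$.

For (ii), take $N=1$ and $n'=n$. Reversing the sign of $\theta_i$ changes about $r$ records, so Lemma 2 applies with $\eta\approx Br^2$. The values $\theta_i$ and $-\theta_i$ are also joined by a continuous path. A Fisher information bound along these paths shows that the $k$ squared Hellinger distances sum, on average, to at most $\eta r$. By (9), no sign is learned unless $\eta\gtrsim1/\log r$, even though $k$ is exponential in $r$.

### D. Discussion

Let $B^*(n,\rho)$ be the worst-case diffusion budget needed to reproduce a ρ-zCDP mechanism on $n$ records within TV distance $1/3$ on every dataset. The worst case is over all mechanisms satisfying (A1).

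*Corollary 1 (Two-thirds law):* For $\rho\le\rho_0$ and $n\ge C\rho^{-1/2}$,

$$\frac{c\,\rho^{2/3}}{\log(1/\rho)}\le B^*(n,\rho)\le C\big((\rho\log n)^{2/3}+\rho\log n\big).$$

The same bounds hold for mixed protocols.

Some condition on $n$ is needed. When $\rho n^2$ is small, (F1) shows that the mechanism almost ignores its data.

*Corollary 2 (Four-thirds law):* Assume (A1)–(A3), and let $M$ be ρ-zCDP on $n$ records. There is a diffusion protocol of budget ρ on $O_\gamma(n^{4/3}\log^{1/3}n)$ records whose output law, for i.i.d. data from any distribution, is within TV distance γ of that of $M$. For Alg. 2, where $\rho=\Theta(n^{-2})$, every mixed protocol that achieves this with $\gamma=1/3$ needs $\Omega(n^{4/3}/\sqrt{\log n})$ records.

**TABLE II. Resources Needed to Match One ρ-zCDP Node With n Records (TV Error 1/3)**

| Resource that is increased | Always sufficient | Necessary for Alg. 2 |
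|---|---|---|
| Budget | $O((\rho\log n)^{2/3}+\rho\log n)$ | $\Omega(\rho^{2/3}/\log(1/\rho))$ |
| I.i.d. records | $O(n^{4/3}\log^{1/3}n)$ | $\Omega(n^{4/3}/\sqrt{\log n})$ |
| Nodes | Not studied | $\Omega(\rho^{-1/3}/\log(1/\rho))$ |

The last row of Table II is (10) with $n'=n$ and $B=\rho$. It holds for any choice of primal or dual messages, local updates and denoising, provided that the output is computed from the released messages and privacy is accounted as in (A3).

The polynomial gap appears only at high privacy. For constant ρ, Theorem 1 loses a factor of $O(\log n)$.

Three limitations remain. Theorem 1 simulates a single release, not an interactive strategy. The lower bound does not cover accounting based on amplification or on separate budgets for individual records. Finally, the constants are large and both algorithms involve exhaustive search, so we report no experiments.

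## VI. Conclusion

Gaussian diffusion with arbitrary denoising reproduces every finite zCDP mechanism with ρ ≤ 1 to fixed accuracy, at a cost that does not depend on the model dimension. At high privacy the loss can be polynomial. Up to logarithms, the worst-case budget is $\rho^{2/3}$ once $n\ge C\rho^{-1/2}$, and the worst-case sample size at unchanged privacy is $n^{4/3}$. Pure-DP steps improve neither exponent. The exact logarithmic factors and the best dependence on γ remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

*Step 1: the measures $Q_x$.* By (F1) and (F2), the inequality in (3) fails for a fixed nonempty $E$ with $P_x$-probability at most $e^{-L|E|}$. Since $\sum_{t\ge1}(ne^{-L})^t\le\beta$, the measure $Q_x$ has mass at least $1-\beta$.

Let $1\le t\le n$ be an integer and let $d(x,x')\le t$. Some $E$ of size exactly $t$ satisfies $x^E=(x')^E$. Hence

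$$Q_{x'}(y)\le e^{\rho t^2+2\sqrt{\rho Lt^3}}\max_{|E|=t}P_{x^E}(y).$$

There are at most $e^{Lt}$ sets of size $t$. For $\alpha>1$, Jensen's inequality and (F1) give

$$\sum_y\max_{|E|=t}P_{x^E}(y)\le\Big(\sum_{|E|=t}\mathbb E_{P_x}(P_{x^E}/P_x)^\alpha\Big)^{1/\alpha}\le\exp\Big(\frac{Lt}\alpha+(\alpha-1)\rho t^2\Big).$$

For $\alpha=1+\sqrt{L/(\rho t)}$, the exponent is at most $2\sqrt{\rho Lt^3}$. Therefore

$$\sum_y\ \max_{x':\,d(x,x')\le t}Q_{x'}(y)\le e^{\Lambda(t)}. \tag{11}$$

The bound is trivial for $t<1$. It extends to all real $t\ge0$ because Λ is increasing.

*Step 2: most outputs are spread.* If $\kappa=K$, every output is spread. Otherwise, let $\bar P^{j,a}_X$ be the output law given $\pi_j=a$. Then

$$\Pr[\pi_j=a\mid y]=\frac{\bar P^{j,a}_X(y)}{K\bar P_X(y)}.$$

Couple the two subsamples by overwriting $\pi_j$ with $a$, so that they differ in at most one record. Joint convexity of $(P,P')\mapsto\sum_y P^\alpha (P')^{1-\alpha}$ gives

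$$\mathbb E_{\bar P_X}(\bar P_X^{j,a}/\bar P_X)^\alpha\le e^{\alpha^2\rho}.$$

Take $\alpha=\sqrt{L/\rho}>1$. By Markov's inequality, the ratio exceeds $\kappa=e^{2\sqrt{\rho L}}$ with probability at most $e^{-L}$. A union bound over the $Kn$ pairs $(j,a)$ shows that non-spread outputs have $\bar P_X$-mass at most β.

By (4), $\tilde Q_X\le\bar P_X$, and $\tilde Q_X$ has mass at least $1-3\beta$.

*Step 3: the envelope.* Let $d(X,X')\le\beta Kt/\kappa$, and let $y$ be spread for $X'$. Given $M(X'_\pi)=y$, the mean of $d(X_\pi,X'_\pi)$ is at most $\beta t$. Markov's inequality gives

$$\mathbb E_\pi\big[P_{X'_\pi}(y)\,\mathbf 1[d(X_\pi,X'_\pi)>t]\big]\le\beta\bar P_{X'}(y).$$

It follows from (4) that

$$\tilde Q_{X'}(y)\le\mathbb E_\pi\max_{x':\,d(X_\pi,x')\le t}Q_{x'}(y).$$

This also holds when $y$ is not spread, and the right side does not depend on $X'$. Summing over $y$ and applying (11) proves (7). ∎

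### B. Proof of Theorem 1

*Sensitivity.* Fix the seed and the earlier answers. If at most one bucket is nonempty, $q$ is constant. Otherwise, every finite $\mu_b$ and every $q_b$ is 1-Lipschitz, and at most one coordinate of $q(X)$ is nonzero.

It remains to check adjacent $X,X'$ whose nonzero coordinates are $b\ne b'$. In that case

$$\|q(X)-q(X')\|_2\le q_b(X)+q_{b'}(X')\le\tfrac12\big[\mu_{b'}(X)-\mu_b(X)+\mu_b(X')-\mu_{b'}(X')\big]\le1.$$

So every release is a step of kind (G).

*Budget.* By the choice of $t_0$, we have $\Lambda(2^{j+1}t_0)\le4^{j+1}\rho t_0^2+2^{3j/2}$. Thus

$$\sum_{j=1}^J\frac1{2\sigma_j^2}\le C_\gamma\frac{\kappa^2}{K^2}\sum_{j=1}^J\frac{j+\Lambda(2^{j+1}t_0)}{4^jt_0^2}\le C_\gamma\frac{\kappa^2}{K^2}\big(t_0^{-2}+\rho J\big).$$

Here $t_0^{-2}\le C_\gamma(\rho+(\rho L)^{2/3})$. Also $Kn/u\le Kn/(\beta t_0)\le C_\gamma KnL^{1/3}$, so $J=O_\gamma(L)$. This proves (8).

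*Accuracy.* Fix $X$ and write $d_l=d(X,\mathcal A_l)$. We have $d_l\le w$ exactly when $v_l\le\max_{d(X,X')\le w}\tilde Q_{X'}(y_l)$. Lemma 1 therefore gives, for every $\lambda>0$,

$$\mathbb E\,\#\{l:d_l\le\lambda u\}\le\tau e^{\Lambda(\lambda t_0)},\qquad \mathbb E\,\#\{l:d_l=0\}\ge\tau(1-3\beta). \tag{12}$$

Let $l^*$ be the first index with $d_l=0$. It fails to exist with probability at most $e^{-\tau(1-3\beta)}\le1/\tau$. Given that it exists, $y_{l^*}$ has law proportional to $\tilde Q_X$. This law is within TV distance $3\beta$ of $\bar P_X$, since both dominate $\tilde Q_X$.

Call $l\ne l^*$ a *$j$-rival* if $s_l(X)\le s_{l^*}(X)+g_j$. Since $s_{l^*}(X)\le u$, a $j$-rival has $d_l\le2^ju$. We exclude two bad events.

1. *There is a 1-rival.* By (12), the expected number of indices with $0<d_l\le2u$ is at most $\tau(e^\beta-1+3\beta)\le5\tau\beta$. A 1-rival with $d_l=0$ lies in $(l^*,l^*+\beta T]$. Proposals after $l^*$ are fresh, so the expected number of these is at most $\tau\beta$. The event has probability at most $6/\tau$.

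2. *For some $j$, a $(j+1)$-rival has the same value of $\phi_j$ as $l^*$.* The hashes are independent of the proposals. By (12) and the choice of $H_j$, this has probability at most $\sum_j\beta2^{-j}\le\beta$.

Suppose that at stage $j$ the set $\mathcal I$ contains $l^*$ and no $j$-rival. Then $q(X)$ equals $g_j/2$ in coordinate $\phi_j(l^*)$ and zero elsewhere. The wrong bucket is chosen with probability at most

$$H_j\,e^{-g_j^2/(16\sigma_j^2)}=\beta2^{-j}.$$

If neither bad event occurs and no bucket is chosen wrongly, induction shows that the final set $\mathcal I$ contains $l^*$ and no $(J+1)$-rival. Since $g_{J+1}\ge Kn+u$, it contains no other index.

The total TV error is at most $1/\tau+3\beta+6/\tau+2\beta\le12/\tau\le\gamma$. ∎

## Appendix B: Proof of Theorem 2(i)

Throughout, $r$ is sufficiently large.

### A. Existence of the Sets

Choose the $S_i$ independently and uniformly among the $r$-subsets of $[m]$. Fix $E$ with $|E|\le m/100$. Hoeffding's inequality for sampling without replacement [22] gives

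$$\Pr[|S_i\cap E|>r/50]\le e^{-r/5000}.$$

The probability that this happens for at least $m$ indices is at most $(ke^{-r/5000})^m\le4^{-m}$. There are at most $2^m$ sets $E$, so (5) holds for some choice of the $S_i$.

### B. Privacy

Let $z,z'$ differ in one row. Then $A_i$ changes by at most $2/m\le0.05$, and $W_i$ changes by at most $2/r\le0.05$. In all cases $|F_i(z)-F_i(z')|\le60/r$.

Suppose that $i$ is not fragile at $z$. Then one of two things happens:

- $A_i\le0.35$ at both tables, so $F_i$ vanishes at both; or
- $|W_i|\ge0.1$ with the same sign at both tables, so the second factor of $F_i$ is unchanged.

In either case $|F_i(z)-F_i(z')|\le40/m$.

Put $v_i=10\big(\omega(z')F_i(z')-\omega(z)F_i(z)\big)$. If both tables lie in $\mathcal F$, then $v=0$. Otherwise one of them has at most $m$ fragile indices. Since ω changes by at most $200/m$,

$$|v_i|\le2400/m\ \text{ for all but }m\text{ indices},\qquad |v_i|\le2600/r\ \text{ for all indices}.$$

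Let $P,P'$ be the output laws at $z,z'$. Every atom of $P$ has mass at most $e^{10}/k$. Take $s^2=2\cdot10^5\cdot2600^2/r^3$. Then $v_i^2/s^2$ is at most $1/2$ for the non-exceptional indices, and at most $\frac12\log k$ for all indices. Hence

$$\mathbb E_Pe^{v^2/s^2}\le e^{1/2}+e^{10}m/\sqrt k\le2.$$

By the standard equivalence of subgaussian conditions [21, Prop. 2.5.2 and Lemma 2.6.8],

$$0\le\Psi(\alpha):=\log\mathbb E_Pe^{\alpha(v-\mathbb E_Pv)}\le C\alpha^2s^2.$$

Since $P'\propto Pe^v$, for $\alpha\ge2$ we obtain

$$D_\alpha(P'\|P)=\frac{\Psi(\alpha)-\alpha\Psi(1)}{\alpha-1}\le2C\alpha s^2.$$

For $1<\alpha<2$, use $D_\alpha\le D_2\le4Cs^2$.

Replacing one record changes at most two rows of the table. By (F1), Alg. 2 is $C_0r^{-3}$-zCDP for an absolute constant $C_0$. Choose $r$ to be the least perfect square with $C_0r^{-3}\le\rho$. Then $r=\Theta(\rho^{-1/3})$ and $n=\Theta(\rho^{-1/2})$, and $r$ is as large as required once $\rho_0$ is small.

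### C. Accuracy

Form $z^*$ from $z$ by filling each missing row with an independent draw from the conditional law (6). Given θ, the rows of $z^*$ are independent. Consider three events.

1. At most $m/200$ rows are missing. By Markov's inequality, this fails with probability at most $200e^{-20}$.
2. For every $i$, $A_i(z^*)$ is within $0.01$ of $|\theta_i|$ and $W_i(z^*)$ is within $0.01$ of $\theta_i$. By Hoeffding's inequality, this fails with probability at most $4ke^{-r/20000}=o(1)$.
3. At least $k/25$ indices have $\theta_i\ge0.45$. The expected number is $k/20$, so this fails with probability $o(1)$.

Assume that all three hold. Call $i$ *accurate* at a table if $A_i$ and $W_i$ are within $0.05$ of $|\theta_i|$ and $\theta_i$, respectively. By (5), at any table within distance $m/100$ of $z^*$, all but at most $m$ indices are accurate.

An accurate index is not fragile, because $A_i>0.3$ forces $|\theta_i|>0.25$ and then $|W_i|>0.2$. Hence $d(z^*,\mathcal F)>m/100$. Since $d(z,z^*)\le m/200$, we get $\omega(z)=1$.

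An index that is accurate at $z$ has $F_i=1$ if $\theta_i\ge0.45$, and $F_i=0$ if $\theta_i\le0.3$. So the total weight in Alg. 2 is at least $(k/25-m)e^{10}\ge800k$. The indices with $\theta_i\le0.3$ have total weight at most $k+me^{10}\le2k$.

The failure probability is at most $1/400+200e^{-20}+o(1)\le0.01$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 2(ii)

### A. Proof of Lemma 2

Replace each Gaussian answer of mean μ by a Brownian path on $[0,1]$ with drift μ, and let the experiment use only its endpoint. Given the endpoint, the law of the path does not depend on μ. The final likelihood ratio and $h^2$ are therefore unchanged.

Let $\ell_t$ be the running log-likelihood ratio and $\ell$ its final value. The process starts at zero, is right-continuous, and has jumps of size at most $\sqrt\eta\le1/20$.

Let $\nu$ be the first time at which $\ell_t\ge1/20$, and let $A$ be the event that such a time exists. On $A$ we have $1/20\le\ell_\nu\le1/10$. Thus $P'(A)\le e^{-1/20}P(A)$, and

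$$2h^2\ge\big(\sqrt{P(A)}-\sqrt{P'(A)}\big)^2\ge(1-e^{-1/40})^2P(A).$$

This gives $P(A)\le3300\,h^2$.

Let $w_t\le\eta$ be the running sum of the $\zeta_s^2$, interpolated linearly during Gaussian steps. For $\lambda>0$, the process

$$\exp\big(\lambda\ell_t-\lambda(\lambda+1)w_t/2\big)$$

is a $P$-supermartingale. For Gaussian steps this follows from the Gaussian moment generating function, and for the other steps from (F3).

Take $\lambda=1/(20\eta)\ge1$. Optional stopping and Markov's inequality give, on $A$,

$$P\big(\ell-\ell_\nu>\tfrac1{10}\ \big|\ \text{history up to }\nu\big)\le e^{-\lambda/10+\lambda^2\eta}=e^{-1/(400\eta)}.$$

The event $\ell>1/5$ implies both $A$ and $\ell-\ell_\nu>1/10$. Multiplying the two bounds proves (9). ∎

### B. Proof of Theorem 2(ii)

Let $\varepsilon_s$ be the parameter of step $s$, so that $\sum_s\varepsilon_s^2\le2NB$ on every run. Put

$$\zeta_s=2n'p\,\varepsilon_s,\qquad \eta=8NB(n'p)^2.$$

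Then $\sum_s\zeta_s^2\le\eta$. We show that, for large $r$,

$$\eta\le\frac1{800\log r}\quad\Longrightarrow\quad\Pr[\theta_Y>0]\le0.6. \tag{13}$$

Since $n'p=20r\,n'/n$ and $r=\Theta(\rho^{-1/3})$, this implies (10). Under the hypothesis of (13), every $\varepsilon_s\le1$, and hence $e^{\varepsilon_s}-1\le2\varepsilon_s$.

*Step 1: averaging out the sample.* Write $\mathbb E_\theta$ for expectation over one node's data $x\sim\mathcal D_\theta^{n'}$. Define an *averaged experiment* that runs the same protocol with different answers:

- a (G) step returns $\bar q(\theta)+\mathrm{Norm}(0,\sigma^2I)$, where $\bar q(\theta)=\mathbb E_\theta q(x)$;
- a (P) step with laws $R_x$ returns a sample from $\bar R_\theta=\mathbb E_\theta R_x$.

Let $\Pi_\theta$ be the law of its transcript, including the seed.

For a (G) step, the Efron–Stein inequality [20] gives $\mathbb E_\theta\|q(x)-\bar q(\theta)\|^2\le n'/2$. So the KL divergence from the averaged answer to the true answer has mean at most $n'\varepsilon^2/4$.

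For a (P) step, $\log R_x(y)$ has bounded differences ε. McDiarmid's moment generating function bound [20] gives

$$\mathbb E_\theta\,\mathrm{KL}(\bar R_\theta\|R_x)=\sum_y\bar R_\theta(y)\big(\log\mathbb E_\theta R_x(y)-\mathbb E_\theta\log R_x(y)\big)\le n'\varepsilon^2/8.$$

Fix θ and compare the joint laws of the data and the transcript in the two experiments. In the averaged experiment, the data are independent of the transcript, so the two bounds above apply conditionally on every history. By the chain rule, the KL divergence from the averaged experiment to the true one is at most $NBn'/2$.

Since $n'p^2\ge1$, we have $NBn'\le\eta$. By Pinsker's inequality, the two transcript laws are within TV distance $\sqrt\eta$. It now suffices to analyze $\Pi_\theta$.

*Step 2: reversing one sign.* Let $\theta^{(i)}$ be θ with coordinate $i$ negated. The laws $\mathcal D_\theta$ and $\mathcal D_{\theta^{(i)}}$ agree conditionally on any type outside $S_i$. Their TV distance is therefore at most $p$.

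For a (G) step, coupling the records gives $\|\bar q(\theta)-\bar q(\theta^{(i)})\|\le n'p$.

For a (P) step, change the law of one record at a time. As a function of that record, the conditional mean of $R_x(y)$ varies by a factor of at most $e^\varepsilon$. Each change thus alters the overall mean by a factor of at most $1+p(e^\varepsilon-1)\le e^{2p\varepsilon}$. Hence

$$\big|\log(\bar R_\theta/\bar R_{\theta^{(i)}})\big|\le2n'p\varepsilon.$$

After dividing the Gaussian answers by σ, Lemma 2 applies to the pair $\Pi_\theta,\Pi_{\theta^{(i)}}$ with the values $\zeta_s$ above.

*Step 3: summing the Hellinger distances.* Consider θ with no zero coordinate, and let $\chi_i=\partial_{\theta_i}\log\mathcal D_\theta$ be the score of one record. Given the type, the $\chi_i$ are independent with mean zero, so they are orthogonal. Also $\mathbb E\chi_i^2\le2/(1-\theta_i^2)\le3$.

Let $f$ be a vector-valued function of the data. Put $f_j=\mathbb E_\theta[f\mid x_j]-\mathbb E_\theta f$, and suppose that $\|f_j\|\le b$ for all $j$. Then

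$$\partial_{\theta_i}\mathbb E_\theta f=\sum_{j=1}^{n'}\mathbb E_\theta[f_j\,\chi_i(x_j)].$$

Bessel's inequality for each $j$, followed by the triangle inequality over $j$, gives

$$\sum_i\|\partial_{\theta_i}\mathbb E_\theta f\|^2\le3(n')^2b^2. \tag{14}$$

For a (G) step, apply (14) with $f=q$ and $b=1$. For a (P) step, apply it with $f=R_x(y)$ and $b=2\varepsilon\bar R_\theta(y)$. In both cases, the conditional Fisher information matrix of the step has trace at most $12(n')^2\varepsilon^2$.

The scores of successive steps are martingale differences. Hence the Fisher information $I(\theta)$ of $\Pi_\theta$ satisfies

$$\operatorname{tr}I(\theta)\le24NB(n')^2=3\eta/p^2=3\eta r.$$

For each transcript, the density $\varphi_\theta=d\Pi_\theta/d\Pi_0$ is positive, continuous and piecewise smooth in $\theta_i$. Integrate $\partial_{\theta_i}\sqrt{\varphi_\theta}$ from $-\theta_i$ to $\theta_i$. The Cauchy–Schwarz inequality and Tonelli's theorem give

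$$h^2(\Pi_\theta,\Pi_{\theta^{(i)}})\le\frac18\int_{-1/2}^{1/2}I_{ii}(\theta_1,\dots,\theta_{i-1},w,\theta_{i+1},\dots,\theta_k)\,dw.$$

Averaging over uniform θ and summing over $i$, we obtain

$$\sum_i\mathbb E\,h^2(\Pi_\theta,\Pi_{\theta^{(i)}})\le\eta r. \tag{15}$$

*Step 4: no sign is learned.* Let

$$\Delta_i(\theta)=\Pi_\theta\big(\log(d\Pi_\theta/d\Pi_{\theta^{(i)}})>1/5\big).$$

By (9), (15) and the hypothesis of (13),

$$\sum_i\mathbb E\,\Delta_i(\theta)\le3300\,\eta r\,e^{-1/(400\eta)}\le3300/r.$$

For every $i$ and θ,

$$\Pi_\theta(Y=i)\le e^{1/5}\,\Pi_{\theta^{(i)}}(Y=i)+\Delta_i(\theta).$$

Multiply by $\mathbf 1[\theta_i>0]$, average over θ, and sum over $i$. The prior is invariant under $\theta\mapsto\theta^{(i)}$. So the success probability $\psi$ of the averaged experiment satisfies

$$\psi\le e^{1/5}(1-\psi)+3300/r.$$

Thus $\psi\le0.55+3300/r$. By Step 1, the true success probability is at most $0.55+3300/r+\sqrt\eta$, which is at most $0.6$ for large $r$. This proves (13). ∎

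## Appendix D: Proofs of the Corollaries

### A. Proof of Corollary 1

The upper bound is Theorem 1 with $K=1$ and $\gamma=1/3$.

For the lower bound, let Alg. 2 ignore any surplus records, and fix those records in the simulator. A simulator with TV error $1/3$ satisfies $\Pr[\theta_Y>0]\ge0.99-1/3>0.6$. Now apply (10) with $N=1$ and $n'=n$. ∎

### B. Proof of Corollary 2

If $\rho n^2\le\gamma^2$, then (F1) and Pinsker's inequality put all laws $P_x$ within TV distance γ of each other. In that case no data are needed.

Otherwise $\rho^{-1/3}\le(n/\gamma)^{2/3}$. Apply Theorem 1 with $K=\lceil A(n\log n)^{1/3}\rceil$, where $A\ge2$. Then $n\le K^3$ and $L\le C_\gamma\log n\,\log A$. There are two cases.

- If $\rho L\le1$, then (8) gives $B/\rho\le C_\gamma(nL)^{2/3}/K^2\le C_\gamma(\log A)^{2/3}/A^2$.
- If $\rho L>1$, then (8) gives $B/\rho\le C_\gamma Le^{4\sqrt L}/K^2\le C_\gamma(Kn)^{1/4}/K^2\le C_\gamma/K$.

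Both bounds are at most 1 when $A$ is a sufficiently large constant depending on γ. For i.i.d. data, $X_\pi$ is an i.i.d. sample of size $n$, so the upper bound follows.

For the lower bound, a protocol with fewer than $n$ records can be given more and ignore them. We may therefore apply (10) with $N=1$ and $B=\rho$. It gives

$$(n'/n)^2\ge c\rho^{-1/3}/\log(1/\rho).$$

Since $\rho=\Theta(n^{-2})$, this is $n'=\Omega(n^{4/3}/\sqrt{\log n})$. ∎
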